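\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newproof{proof}{Proof}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cross}{\mathsf{Cross}}

\begin{document}

\begin{frontmatter}

\title{The Randomised Price of a Round in Pointer Chasing:\\ A Staircase Down to One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In $k$-step pointer chasing over $k$ tables of $m\ge2$ entries, a deterministic algorithm pays
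exactly $m-1$ queries for each round it saves. Huseynzade proved this and asked what happens for
randomised algorithms. We show that zero-error randomisation can at best halve the price: for all
$1\le d\le k$, an algorithm with $d$ rounds needs at least $k+\frac12(k-d)(m-1)$ expected queries on
some input. The factor $\frac12$ is attained asymptotically, for every $m$, when $k-d\to\infty$ and
$d=k^{1-o(1)}$. With fewer rounds the price passes through infinitely many phases. If $n\ge1$ is
fixed, $k,m\to\infty$, and $k^{1-1/n}\ll d\ll k^{1-1/(n+1)}$, then the cost is
$(\frac12+\frac1{2n}+o(1))\,km$, both with zero error and with any fixed error below $\frac12$. In
particular, as $k,m\to\infty$, randomness saves only a vanishing fraction of the queries when
$d=o(\sqrt k)$.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

An algorithm that must submit its queries in few batches has to ask some of them on speculation.
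Canonne and Gur~\cite{CG} studied how the number of queries grows as batches, or \emph{rounds}, are
taken away. For pointer chasing, Huseynzade~\cite{H} found the exact deterministic answer, and asked
whether randomised algorithms admit an equally exact one. This paper determines how far
randomisation can improve that answer. The gain at zero error is at most a factor of two, and it
becomes available in discrete steps as the number of rounds grows.

\paragraph{The problem} There are $k$ tables, each with $m$ cells, and each cell names a column of
the next table. A chain starts in column $0$ of the first table and follows these pointers. The
language $L_k$ consists of the inputs whose last pointer is non-zero. The theorem of~\cite{H} is
that, for $1\le d\le k$, the deterministic cost with $d$ rounds is
\begin{equation}\label{eq:det}
\cost_d(L_k)=k+(k-d)(m-1).
\end{equation}
We think of the first term as paying for the chain, and of $m-1$ as the price of each round saved.

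\paragraph{The result} For zero-error algorithms the price is at least $(m-1)/2$ at every depth. It
is $(\frac12+o(1))(m-1)$ when $k-d\to\infty$ and $d=k^{1-o(1)}$ (Theorem~\ref{thm:half}). For
$d=\lceil k^\gamma\rceil$ and $k,m\to\infty$, the ratio of the randomised to the deterministic cost
has the following limits, with zero error or any fixed error below $\frac12$
(Theorem~\ref{thm:stair}):
\[
\begin{array}{c|ccccc}
\gamma & (0,\frac12) & (\frac12,\frac23) & (\frac23,\frac34) & \cdots &
(\frac{n-1}{n},\frac{n}{n+1})\\[3pt]\hline
\rule{0pt}{14pt}\text{ratio} & 1 & \frac34 & \frac23 & \cdots & \frac{n+1}{2n}
\end{array}
\]

The constants come from a simpler problem. Suppose that one of $m$ boxes, chosen uniformly, holds a
prize, and that we open the boxes in $n$ equal groups, stopping once the prize is seen. On average we
open a fraction $(n+1)/(2n)$ of them. The chain cell of a table is such a prize, except that it
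cannot be recognised until the chain has been traced up to it. Our algorithm obtains this feedback
for many tables at once. It follows sampled paths through a long block of tables, and tests a single
cell when the chain reaches the block. Each further stage of the search needs blocks on a shorter
scale, and $n$ scales fit into about $k^{1-1/n}$ rounds. The main work is to prove that no algorithm
can get the feedback faster.

\paragraph{Contributions}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item For each $n$, a zero-error algorithm with $O_n(k^{1-1/n})$ rounds that reads, on every input,
at most a fraction $(n+1)/(2n)$ of the cells off the chain in expectation
(Section~\ref{sec:upper}).
\item The zero-error lower bound $k+\frac12(k-d)(m-1)$, with no error term, for all $m\ge2$ and
$1\le d\le k$ (Section~\ref{sec:half}).
\item Bounded-error lower bounds, for $k,m\to\infty$, that match the height of every step and
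locate the ends of the steps up to constant factors in $d$ (Section~\ref{sec:stair}).
\end{enumerate}

\paragraph{Scope} The bounded-error results concern $d=o(k)$. They need $m\to\infty$, but no relation
between $m$ and $k$. We do not determine the cost inside the transitions from one step to the next.
Sampling paths and searching in stages are known ideas, credited in Section~\ref{sec:related}.
Unlike the theorem of~\cite{H}, our results have not been machine-checked.

\paragraph{Organisation} Sections~\ref{sec:model} and~\ref{sec:problem} give the definitions and
Section~\ref{sec:results} the theorems. The algorithm is in Section~\ref{sec:upper}, and the lower
bounds are in Sections~\ref{sec:half} and~\ref{sec:stair}. Sections~\ref{sec:related}
and~\ref{sec:directions} cover earlier work and open questions.

\section{The model}\label{sec:model}

We use the model of~\cite{H}. An input assigns a value to each of finitely many cells. A
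deterministic \emph{strategy} of depth $d$ reads $d$ batches of cells, possibly empty, and then gives
a verdict in $\{0,1\}$. Each batch is a function of the answers to the earlier batches. We may assume
that no cell is read twice. The least worst-case number of reads of such a strategy deciding a
language $L$ is $\cost_d(L)$. A \emph{randomised strategy} of depth $d$ is a probability distribution
over deterministic strategies of depth $d$.

\begin{definition}[Randomised cost]
The \emph{zero-error cost} $\cost^0_d(L)$ is the least $B$ for which some randomised strategy of
depth $d$ is always correct and makes at most $B$ reads in expectation on every input. For
$0<\eps<\frac12$, the \emph{bounded-error cost} $\cost^\eps_d(L)$ is the least $B$ for which some
randomised strategy of depth $d$ never makes more than $B$ reads and errs with probability at most
$\eps$ on every input.
\end{definition}

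Stop a zero-error strategy before it exceeds $1+\delta$ times its cost, and toss a coin if it has not
finished. By Markov's inequality, for every $\delta>0$,
\begin{equation}\label{eq:markov}
\cost^{\eps}_d(L)\le(1+\delta)\,\cost^0_d(L)\qquad\text{with }\eps=\frac1{2(1+\delta)}.
\end{equation}
We write $\ind{P}$ for the indicator of $P$, and $x^+=\max(x,0)$. The notation $f\ll g$ means
$f=o(g)$.

\section{The problem: pointer chasing}\label{sec:problem}

Let $k\ge1$, $m\ge2$ and $[m]=\{0,\dots,m-1\}$.

\begin{definition}[Pointer chasing~\cite{H}]
An input is a list of functions $T_0,\dots,T_{k-1}:[m]\to[m]$, called \emph{tables}. Cell $(j,v)$
holds $T_j(v)$. Put $a_0=0$ and $a_{j+1}=T_j(a_j)$ for $j<k-1$. The cells $(j,a_j)$ are the
\emph{chain cells}, and the input is in $L_k$ when $T_{k-1}(a_{k-1})\ne0$.
\end{definition}

A \emph{block} is a non-empty interval of table indices. Its \emph{entry cell} is the chain cell of
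its first table. A run is \emph{complete} if it reads all $k$ chain cells.

\section{Results}\label{sec:results}

For real $y>0$ and integers $n,k\ge1$, put
\[
\phi(y)=\frac12+\frac1{2y},\qquad \rho_n(k)=n\,\lceil k^{1/n}\rceil^{\,n-1}.
\]
For fixed $n$ we have $\rho_n(k)=(n+o(1))\,k^{1-1/n}$.

\begin{theorem}[Half price]\label{thm:half}
Let $m\ge2$ and $1\le d\le k$.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item $\cost^0_d(L_k)\ge k+\frac12(k-d)(m-1)$.
\item If $k-d\to\infty$ and $d=k^{1-o(1)}$, then, uniformly in $m$,
\[
\cost^0_d(L_k)=k+\bigl(\tfrac12+o(1)\bigr)(k-d)(m-1).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Staircase]\label{thm:stair}
Fix $0\le\eps<\frac12$, and let $k,m\to\infty$ at arbitrary rates.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item If $n\ge1$ is a fixed integer, $d\ge\rho_n(k)$ and $d=o(k^{n/(n+1)})$, then
\[
\cost^\eps_d(L_k)=\Bigl(\frac12+\frac1{2n}+o(1)\Bigr)km.
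\]
\item If $d=k^{1-o(1)}$ and $d=o(k)$, then $\cost^\eps_d(L_k)=(\frac12+o(1))\,km$.
\end{enumerate}
\end{theorem}

The upper bounds follow from Proposition~\ref{prop:upper}. The lower bounds are
Propositions~\ref{prop:half} and~\ref{prop:stair}. Since~\eqref{eq:det} equals $(1-o(1))km$ for
$d=o(k)$, we obtain the picture in Figure~\ref{fig:stair}.

\begin{corollary}[The gain from randomness]\label{cor:ratio}
Fix $0\le\eps<\frac12$ and let $k,m\to\infty$. The ratio $\cost^\eps_d(L_k)/\cost_d(L_k)$ tends to
$1$ if $1\le d=o(\sqrt k)$. It tends to $(n+1)/(2n)$ if $d=\lceil k^\gamma\rceil$, where $\gamma$ and
the integer $n\ge1$ are fixed and $\frac{n-1}n<\gamma<\frac n{n+1}$.
\end{corollary}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=100mm,y=65mm,font=\footnotesize]
\draw[->] (0,0.42) -- (1.05,0.42) node[right] {$\gamma$};
\draw[->] (0,0.42) -- (0,1.08);
\draw[densely dotted] (0,0.5) -- (1,0.5);
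\foreach \n in {1,...,60}
  \draw[very thick] ({1-1/\n},{0.5+0.5/\n}) -- ({1-1/(\n+1)},{0.5+0.5/\n});
\foreach \p/\lab in {0/{0},0.5/{\frac12},0.6667/{\frac23},0.75/{\frac34},1/{1}}
  \draw (\p,0.42) -- (\p,0.405) node[below] {$\lab$};
\foreach \p/\lab in {0.5/{\frac12},0.6667/{\frac23},0.75/{\frac34},1/{1}}
  \draw (0,\p) -- (-0.01,\p) node[left] {$\lab$};
\end{tikzpicture}
\caption{The limiting ratio of randomised to deterministic cost with $d=\lceil k^\gamma\rceil$
rounds, as $k,m\to\infty$. The steps accumulate at $\gamma=1$ and height $\frac12$.}
\label{fig:stair}
\end{figure}

\section{The upper bound}\label{sec:upper}

\begin{proposition}[Upper bound]\label{prop:upper}
Let $n\ge1$ be an integer.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item If $1\le K\le k$ and $d\ge k-K+\rho_n(K)$, then
\[
\cost^0_d(L_k)\le k+\phi(n)K(m-1).
\]
\item If $d\ge\rho_n(k)$ and $0<\eps<\frac12$, then
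\[
\cost^\eps_d(L_k)\le k+\phi(n)k(m-1)+m\sqrt{k\rho_n(k)/\eps}.
\]
\end{enumerate}
\end{proposition}

Fix an integer $b\ge1$. At any moment, let $R_j$ be the set of columns read in table $j$. A block $I$
is \emph{ready} if the position of its entry cell is known, that cell is unread, and
$R_{j+1}=T_j(R_j)$ whenever $j,j+1\in I$. In a ready block the number $u_j=m-|R_j|$ of unread cells
is positive and non-decreasing in $j$. This is what lets us handle tables that are not permutations.

For $i\ge1$ and a ready block $I$ of length at most $b^i$, the procedure $\Cross_i(I)$ is as follows.
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item Split $I$ into at most $b$ blocks of length at most $b^{i-1}$. In the first table of each of
them, sample every unread cell independently with probability $1/i$.
\item In all these blocks in parallel, read the sampled cells and follow their pointers to the end of
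the block, one table per round. Drop a path when it reaches a cell that has already been read.
\item Visit the blocks in order. If the entry cell of a block $J$ has been read, trace the chain
through $J$ from the answers in hand. Otherwise call $\Cross_{i-1}(J)$.
\end{enumerate}
For $i=1$, step~2 reads everything that remains in $I$, so $\Cross_0$ is never called.

\begin{lemma}[Crossing a block]\label{lem:cross}
On every input, $\Cross_i(I)$ uses at most $ib^{i-1}$ rounds and ends with all chain cells of $I$
read. Its expected number of reads in a table $j\in I$ is at most $1+\phi(i)(u_j-1)$, where $u_j$ is
taken at the time of the call.
\end{lemma}

\begin{proof}
For $i=1$ there is one round, with $u_j$ reads in table $j$, and $\phi(1)=1$. Let $i\ge2$. After
step~2 the relation $R_{j+1}=T_j(R_j)$ holds again inside each smaller block $J$. So if the entry
cell of $J$ has been read, all its chain cells have been read. Otherwise $J$ is ready when step~3
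reaches it. By induction the procedure is correct and uses at most
$b^{i-1}+b(i-1)b^{i-2}=ib^{i-1}$ rounds.

Let $j\in J$, and let $u\le u_j$ be the number of unread cells in the first table of $J$ at the time
of the call. Step~2 reads no more cells in table $j$ than were sampled in $J$. If the entry cell of
$J$ was read before the call, there is no recursion in $J$, and the expected number of reads in table
$j$ is at most $u/i\le1+\phi(i)(u_j-1)$.

Otherwise let $\omega$ indicate that the entry cell is sampled, and let $w$ count the other cells
sampled in $J$. These variables are independent, with means $1/i$ and $(u-1)/i$. Suppose that step~2
reads $w'\le\omega+w$ cells of table $j$. Given the samples, the expected total for this table is at
most
\[
w'+(1-\omega)\bigl(1+\phi(i-1)(u_j-w'-1)\bigr).
\]
Since $\phi(i-1)\le1$, this is non-decreasing in $w'$, and so it is at most
$1+w+(1-\omega)\phi(i-1)(u_j-1-w)$. Now $(1-1/i)\,\phi(i-1)=\frac12$, so the expectation is at most
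\[
1+\frac{u_j-1}2+\frac{u-1}{2i}\le1+\phi(i)(u_j-1).\qquad\square
\]
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:upper}}
For (a), take $b=\lceil K^{1/n}\rceil$, run $\Cross_n$ on the first $K$ tables, and read the other
$k-K$ chain cells one per round. Lemma~\ref{lem:cross} gives the depth and the cost.

For (b), take $K=k$ and fix the input. The numbers of reads made in the blocks $J$ of the outermost
split depend on disjoint sets of coins, so they are independent. The variance of their sum is at most
$\sum_J(m|J|)^2\le m^2k\rho_n(k)$. By Chebyshev's inequality the stated budget is exceeded with
probability at most $\eps$. Halt before any batch that would exceed it. \qed

\medskip
For the upper bound in Theorem~\ref{thm:half}(ii), fix $n$ and $\delta>0$ and put
$K=\min\{k,\lceil(1+\delta)(k-d)\rceil\}$. The condition in (a) eventually holds. If $K=k$, this is
because $d=k^{1-o(1)}$; if $K<k$, it is because $\rho_n(K)=o(K)$. The price per round is therefore at
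most $((1+\delta)\phi(n)+o(1))(m-1)$, and $n$ and $\delta$ are arbitrary. The upper bounds in
Theorem~\ref{thm:stair} follow from (a) with $K=k$ and from (b), with $n$ arbitrarily large in
part~(ii).

\section{The lower bound at every depth}\label{sec:half}

\begin{proposition}[Zero-error lower bound]\label{prop:half}
For all $m\ge2$ and $1\le d\le k$, we have $\cost^0_d(L_k)\ge k+\frac12(k-d)(m-1)$.
\end{proposition}

\subsection{Why the obvious arguments fail}

The adversary of~\cite{H} makes every table the identity off the chain. Its natural random version,
with uniform values in the chain cells, is easy: a chain cell almost always differs from its column,
so one full table reveals where the chain is. We hide the chain among random permutations instead.

One would then like to say that each chain cell is uniformly placed, and so takes $(m+1)/2$ reads to
find. But a strategy can learn about the chain without touching it. If it has followed $m-2$ paths
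through a block and the chain enters on none of them, only two candidates remain in every table of
the block. We need a bound on the value of such information, summed over all tables.

\subsection{Random permutations}\label{sec:perm}

Let $\pi_0,\dots,\pi_{k-1}$ be independent uniform permutations of $[m]$. Put $T_j=\pi_j$ for $j<k-1$
and $T_{k-1}(v)=\pi_{k-1}(v)\bmod2$. The correct verdict is then the parity of
$a_k:=\pi_{k-1}(a_{k-1})$. We let a read in the last table reveal $\pi_{k-1}(v)$ itself, which can
only help. In the rest of the proofs strategies are deterministic unless stated otherwise, and
probabilities refer to this distribution.

Let $\F_t$ be the information obtained in the first $t$ rounds. Let $U_j(t)$ be the set of columns of
table $j$ still unread at that time, and put
\[
V_j(t)=\pi_j(U_j(t)),\qquad Q_j(t)=U_j(t)\setminus U_j(t+1).
\]
Write $u_j(t)=|U_j(t)|$ and $q_j(t)=|Q_j(t)|$. All of these, including the next batch $Q_j(t)$, are
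determined by $\F_t$. A transcript only prescribes the values of the cells read. Hence, given $\F_t$,
the restrictions $\pi_j:U_j(t)\to V_j(t)$ are independent uniform bijections.

Let $p_j$ be the distribution of $a_j$ given $\F_t$. Since $a_j$ depends only on
$\pi_0,\dots,\pi_{j-1}$, we have the following \emph{averaging rule}: up to a reordering of its
entries, $p_{j+1}$ is obtained from $p_j$ by replacing the entries indexed by $U_j(t)$ with their
mean. We measure how uneven a distribution $p$ on $[m]$ is by
\[
G(p)=\sum_{v<w}|p(v)-p(w)|.
\]

\begin{lemma}[Averaging]\label{lem:gini}
Let $Q\subseteq U\subseteq[m]$, and let $p'$ be obtained from $p$ by averaging over $U$. Then
$|U|\,p(Q)-|Q|\,p(U)\le G(p)-G(p')$.
\end{lemma}

\begin{proof}
Pairs outside $U$ are unaffected. For each $w\notin U$, the sum $\sum_{v\in U}|p(v)-p(w)|$ does not
increase, by the triangle inequality. Pairs inside $U$ contribute $0$ to $G(p')$. To $G(p)$ they
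contribute at least
\[
\sum_{v\in Q}\sum_{w\in U\setminus Q}\bigl(p(v)-p(w)\bigr)=|U|\,p(Q)-|Q|\,p(U).\qquad\square
\]
\end{proof}

Define the \emph{score} of round $t+1$ as $Y_t=\sum_{j<k}y_{j,t}(a_j)$, where
\[
y_{j,t}(v)=u_j(t)\,\ind{v\in Q_j(t)}-q_j(t)\,\ind{v\in U_j(t)}.
\]
Thus a chain cell gains a point for each cell of its table that it leaves unread, and loses a point
for each cell read in an earlier round than itself.

\begin{lemma}[Reads and scores]\label{lem:score}
A complete run makes at least $\frac12k(m+1)-\frac12\sum_tY_t$ reads.
\end{lemma}

\begin{proof}
In table $j$, suppose that $r$ cells are read in rounds before the chain cell, and $r'$ other cells
in the same round. Then $\sum_ty_{j,t}(a_j)=(m-1-r-r')-r$. The table receives at least
$1+r+r'\ge\frac12(m+1)-\frac12\sum_ty_{j,t}(a_j)$ reads. Sum over $j$. \qed
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:half}}
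It suffices to bound the average number of reads of a deterministic strategy of depth $d$ that
decides $L_k$ on all inputs. Its runs on our inputs are complete. Indeed, $T_0,\dots,T_{k-2}$ are
bijections and $T_{k-1}$ takes both values $0$ and $1$, so overwriting an unread chain cell could
make either verdict the correct one.

By the averaging rule and Lemma~\ref{lem:gini},
\[
\E[Y_t\mid\F_t]\le\sum_{j<k}\bigl(G(p_j)-G(p_{j+1})\bigr)\le G(p_0)=m-1,
\]
because $p_0$ is a point mass. By Lemma~\ref{lem:score}, the average number of reads is at least
$\frac12k(m+1)-\frac12d(m-1)=k+\frac12(k-d)(m-1)$. \qed

\section{The lower bound for the staircase}\label{sec:stair}

\begin{proposition}[Lower bound with few rounds]\label{prop:stair}
Fix $0\le\eps<\frac12$, let $d\ge1$, and let $k,m\to\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item If $n\ge1$ is a fixed integer and $d=o(k^{n/(n+1)})$, then
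$\cost^\eps_d(L_k)\ge(\phi(n)-o(1))\,km$.
\item If $d=o(k)$, then $\cost^\eps_d(L_k)\ge(\frac12-o(1))\,km$.
\end{enumerate}
\end{proposition}

We keep the distribution and notation of Section~\ref{sec:perm}. We first reduce to complete runs.
We then show that the reads made in a long block, during a short period before the chain reaches it,
behave like a single stage of a blind search. Finally we divide the history of every table into $n$
such periods.

\subsection{From correct verdicts to complete runs}

Let $0<\eta<1$. A strategy is \emph{$\eta$-regular} if, for all $j$ and $t$, either $u_j(t)=0$ or
$u_j(t)\ge\eta m$.

We use Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}: the mean of a
uniform $u$-element sample from a finite list of numbers in $[-1,1]$ differs from the mean of the
list by $x$ or more with probability at most $2e^{-ux^2/2}$.

\begin{lemma}[Reduction]\label{lem:reduce}
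Fix $0<\eta<1$ and $0<\eps<\frac12$. There is $\lambda=\lambda(\eta,m)$, tending to $0$ as
$m\to\infty$, with the following property. For all $k,d\ge1$, some $\eta$-regular strategy of depth
$d+1$ has a complete run with probability at least $1-2\eps-\lambda$, and makes at most
$\cost^\eps_d(L_k)+\eta km+N$ reads, where $N\ge0$ is a random variable with $\E N\le\lambda km$.
\end{lemma}

\begin{proof}
Fix the coins of an optimal randomised strategy so that its error on our distribution is at most
$\eps$. Whenever a batch would leave fewer than $\eta m$ cells of a table unread, add those cells to
the batch and store their values for later use. The resulting strategy is $\eta$-regular and makes at
most $\eta km$ more reads. The notation below refers to it.

Let $\hat\beta_j$ be the mean of $(-1)^{\pi_{k-1}\circ\dots\circ\pi_{j+1}(v)}$ over $v\in V_j(d)$,
and $0$ if that set is empty. Fix all permutations except $\pi_j$. List the cells of table $j$ in the
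order in which they are read, with the unread cells last and ties broken by column. Each cell in the
list is determined by the values of the earlier ones, so the values form a uniform ordering of $[m]$.
The set $V_j(d)$ consists of the last $u_j(d)$ values, and the mean of the signs over all of $[m]$ is
$0$ or $1/m$. Hoeffding's inequality with $x=m^{-1/4}$, and a union bound over $\eta m\le u\le m$,
give
\[
\E|\hat\beta_j|\le m^{-1}+m^{-1/4}+2me^{-\eta\sqrt m/2}=:\lambda^2.
\]
Put $\beta_j=\E[\hat\beta_j\mid\F_d]$, and call table $j$ \emph{biased} if $|\beta_j|>\lambda$. This
has probability at most $\lambda$. In round $d+1$, read all remaining cells of the biased tables.
Regularity is preserved, and the number $N$ of these reads has mean at most $\lambda km$.

Let $j^*$ be the first unbiased table whose chain cell is unread after round $d$. If there is none,
the run is complete. The event $j^*=j$ is determined by $\F_d$ and $\pi_0,\dots,\pi_{j-1}$. Given
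these, and on that event, $a_{j+1}$ is uniform on $V_j(d)$ and independent of the later permutations.
So $(-1)^{a_k}$ has conditional mean $\beta_j$. The verdict $z$ is determined by $\F_d$, and hence
\[
1-2\eps\le\E\bigl[(-1)^z(-1)^{a_k}\bigr]\le\Pr[j^*\text{ does not exist}]+\lambda.\qquad\square
\]
\end{proof}

\subsection{The frontier and the tracks}

As in~\cite{H}, we keep account of the first unread chain cell. The \emph{frontier} $f(t)$ is the
least $j<k$ with $a_j\in U_j(t)$, or $k$ if there is none. It is determined by $\F_t$ and is
non-decreasing in $t$.

Given a block $I=\{j_0,\dots,j_1\}$ and a column $c$, the \emph{track} of $c$ is defined by
$c_{j_0}=c$ and $c_{j+1}=\pi_j(c_j)$ for $j\in I$. The chain follows the track of $a_{j_0}$.

\begin{lemma}[Beyond the frontier]\label{lem:tracks}
Condition on $\F_t$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item If the strategy is $\eta$-regular and $f(t)<j_0$, then $a_{j_0}$ is independent of
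$(\pi_j)_{j\ge j_0}$ and takes each value with probability at most $1/(\eta m)$.
\item Let $(c,c')$ be a uniform pair of distinct columns, independent of the input. Then every pair
$(c_j,c'_j)$ is uniform among the pairs of distinct columns. Let $j\in I$, and condition also on the
pairs $(c_i,c'_i)$ with $i>j$. Those of $c_j,c'_j$ whose successors lie outside $V_j(t)$ are then
determined and lie outside $U_j(t)$. The others are drawn uniformly without replacement from
$U_j(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The distribution $p_{f(t)+1}$ is uniform on at least $\eta m$ columns, and averaging cannot
increase the largest entry. Independence holds because $a_{j_0}$ depends only on earlier
permutations.

(b) For every fixed input, each pair is the image of $(c,c')$ under a bijection. So each pair is
uniform and independent of the input. The pairs with $i>j$ are functions of
$(c_{j_1+1},c'_{j_1+1})$ and $\pi_{j+1},\dots,\pi_{j_1}$, and are therefore independent of $\pi_j$.
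Now apply $\pi_j^{-1}$ to $(c_{j+1},c'_{j+1})$. \qed
\end{proof}

\subsection{A short period gives no feedback}

Suppose that the number of unread cells of a table falls from $u$ to $u'$, and that the chain cell
was unread at the start. In a blind search it stays unread with probability $u'/u$, in which case
$u'$ cells remain to be searched. The expected number remaining is thus $u'^2/u$. A search with
feedback does better, because it continues exactly in those tables where it has not yet succeeded.
The next lemma bounds this gain. Throughout, fractions with denominator $u_j(\sigma)=0$ are taken to
be $0$.

\begin{lemma}[No feedback]\label{lem:window}
Consider an $\eta$-regular strategy and a block $I$ of length $\ell$ with first table $j_0$. Let
$\sigma\le\sigma'$ be stopping times for $(\F_t)$, bounded by the depth, such that $f(t)<j_0$
whenever $\sigma\le t<\sigma'$. Put
\[
D_j=\frac{u_j(\sigma')^2}{u_j(\sigma)}\,\ind{a_j\in U_j(\sigma)}
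-u_j(\sigma')\,\ind{a_j\in U_j(\sigma')}.
\]
Then, with $\tau=\E(\sigma'-\sigma)$ and $\theta=\sqrt{\tau/\ell}+1/m$,
\[
\E\Bigl(\sum_{j\in I}D_j\Bigr)^+\le5\,\eta^{-2}\,\theta^{1/4}\,\ell m.
\]
\end{lemma}

The sizes $u_j(\sigma')$ and the time $\sigma'$ may both depend on where the chain runs. We therefore
prove a bound for the average track that holds for all weights and all times at once, and pass to the
chain only at the end.

\begin{proof}
Since $D_j\le m$, we may assume $\theta<1$. All sums over $j$ range over $I$.

\emph{Step 1: different tracks are nearly uncorrelated.} Let $\tilde U_j(t)$ be the last non-empty
set among $U_j(0),\dots,U_j(t)$. Define functions on $[m]$ by
\[
M_{j,t}(v)=\frac{\eta m\,\ind{v\in\tilde U_j(t)}}{|\tilde U_j(t)|},\qquad
g_{j,t}=M_{j,t+1}-M_{j,t},
\]
and put $Z_{j,t}=M_{j,t}-M_{j,\sigma}$ for $t\ge\sigma$. Regularity gives $0\le M_{j,t}\le1$, so
$|Z_{j,t}|\le1$. The function $Z_{j,t}$ is constant on $U_j(t)$. The function $g_{j,t}$ is determined
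by $\F_t$, vanishes outside $U_j(t)$, and sums to zero. Its squared Euclidean norm is
\[
\|g_{j,t}\|^2=\eta^2m^2\Bigl(\frac1{|\tilde U_j(t+1)|}-\frac1{|\tilde U_j(t)|}\Bigr),
\]
and these norms telescope to at most $m$. So $e_t=\frac1m\sum_j\|g_{j,t}\|^2$ satisfies
$\sum_te_t\le\ell$ on every run. Put
\[
S_t(c,c')=\sum_jZ_{j,t}(c_j)Z_{j,t}(c'_j),\qquad
\kappa=\frac1{m^2}\sum_{c,c'}\max_{\sigma\le t\le\sigma'}|S_t(c,c')|.
\]
We claim that
\begin{equation}\label{eq:kappa}
\E\kappa\le2\ell\theta.
\end{equation}

Condition on $\F_t$, on the event $\sigma\le t<\sigma'$, and take $(c,c')$ as in
Lemma~\ref{lem:tracks}(b). Dropping the index $t$, we have $S_{t+1}-S_t=\sum_j\xi_j$, where
\[
\xi_j=Z_j(c_j)g_j(c'_j)+g_j(c_j)Z_j(c'_j)+g_j(c_j)g_j(c'_j).
\]
Let $\mu_j$ be the mean of $\xi_j$ given the pairs of index greater than $j$. Those pairs determine
$Z_j(c_j)$ and $Z_j(c'_j)$, because $Z_j$ is constant on $U_j$. Given those pairs, $g_j(c_j)$ and
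$g_j(c'_j)$ have mean zero. So only the last term of $\xi_j$ contributes to $\mu_j$. It contributes
$-\|g_j\|^2/(u_j(u_j-1))$ if both tracks pass through $U_j$, and $0$ otherwise. The first case has
probability $u_j(u_j-1)/(m(m-1))$, so the mean of $|\mu_j|$ is at most $\|g_j\|^2/(m(m-1))$.

The variables $\xi_j-\mu_j$ are martingale differences in decreasing order of $j$, and hence
orthogonal. Since $Z_{j,t}$ and $Z_{j,t+1}$ are both bounded by $1$, we have
$|\xi_j|\le|g_j(c_j)|+|g_j(c'_j)|$. The second moment of $\xi_j$, and so that of $\xi_j-\mu_j$, is
therefore at most $4\|g_j\|^2/m$. Altogether,
\[
\E\bigl[\,|S_{t+1}-S_t|\bigm|\F_t\bigr]\le2\sqrt{e_t}+\frac{e_t}{m-1}.
\]
Now $S_\sigma=0$, and $\sum_{\sigma\le t<\sigma'}\sqrt{e_t}\le\sqrt{(\sigma'-\sigma)\ell}$ by
Cauchy--Schwarz. Summing over $t$ gives, for a uniform pair of distinct columns,
\[
\E\max_{\sigma\le t\le\sigma'}|S_t|\le2\sqrt{\tau\ell}+\frac\ell{m-1}.
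\]
These pairs have weight $(m-1)/m$ in $\kappa$, and the pairs with $c=c'$ contribute at most $\ell/m$.
This proves~\eqref{eq:kappa}.

\emph{Step 2: at each time, the average track gains little.} For $\sigma\le t\le\sigma'$ put
\[
A_t(c)=\sum_ju_j(t)\,\ind{c_j\in U_j(t)},\qquad
\bar A_t(c)=\sum_j\frac{u_j(t)^2}{u_j(\sigma)}\,\ind{c_j\in U_j(\sigma)}.
\]
Then $A_t(c)-\bar A_t(c)=\sum_jw_jZ_{j,t}(c_j)$ with $w_j=u_j(t)^2/(\eta m)\le m/\eta$; a table with
$u_j(t)=0$ contributes zero to both sides. Let $s_c$ be the sign of this difference. By
Cauchy--Schwarz,
\begin{align}
\frac1m\sum_c|A_t(c)-\bar A_t(c)|
&=\sum_jw_j\cdot\frac1m\sum_cs_cZ_{j,t}(c_j)\notag\\
&\le\frac{m\sqrt\ell}\eta\Bigl(\frac1{m^2}\sum_{c,c'}s_cs_{c'}S_t(c,c')\Bigr)^{1/2}
\le\frac m\eta\sqrt{\ell\kappa}.\label{eq:onetime}
\end{align}
This holds on every run, for all $t\in[\sigma,\sigma']$ simultaneously.

\emph{Step 3: the maximum over time.} Put
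\[
W_t(c)=\max_{\sigma\le r\le t}\bigl(\bar A_r(c)-A_r(c)\bigr),
\]
so that $W_\sigma=0$ and $W_t$ is non-decreasing in $t$. Let $H=\lceil\theta^{-1/4}\rceil$. Cut
$[0,\ell m]$ into $H$ intervals of equal length, and group the times $t\in[\sigma,\sigma']$ by the
interval containing $\sum_ju_j(t)$. If $t^*$ is the last time in the group of $t$, then
$A_t(c)\ge A_{t^*}(c)$ and
\[
\bar A_t(c)-\bar A_{t^*}(c)\le2\sum_j\bigl(u_j(t)-u_j(t^*)\bigr)\le\frac{2\ell m}H.
\]
So $W_{\sigma'}(c)$ is at most $2\ell m/H$ plus the sum of $|A_{t^*}(c)-\bar A_{t^*}(c)|$ over the at
most $H$ times $t^*$. By~\eqref{eq:onetime}, \eqref{eq:kappa} and $H\le2\theta^{-1/4}$,
\begin{equation}\label{eq:alltimes}
\E\,\frac1m\sum_cW_{\sigma'}(c)\le\ell m\Bigl(\frac2H+\frac{H\sqrt{2\theta}}\eta\Bigr)
\le\frac{5\,\theta^{1/4}\ell m}\eta.
\end{equation}

\emph{Step 4: from the average track to the chain.} On the event $\sigma\le t<\sigma'$, the
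non-negative function $W_{t+1}-W_t$ is determined by $\F_t$ and $(\pi_j)_{j\in I}$, because the sets
$U_j(t+1)$ are determined by $\F_t$. On that event $f(t)<j_0$, so Lemma~\ref{lem:tracks}(a) gives
\[
\E\bigl[(W_{t+1}-W_t)(a_{j_0})\bigm|\F_t,(\pi_j)_{j\in I}\bigr]
\le\frac1{\eta m}\sum_c(W_{t+1}-W_t)(c).
\]
Multiply by $\ind{\sigma\le t<\sigma'}$, take expectations and sum over $t$. This bounds
$\E\,W_{\sigma'}(a_{j_0})$ by $1/\eta$ times the left side of~\eqref{eq:alltimes}. Finally,
$\sum_jD_j=\bar A_{\sigma'}(a_{j_0})-A_{\sigma'}(a_{j_0})$, whose positive part is at most
$W_{\sigma'}(a_{j_0})$. \qed
\end{proof}

\subsection{Counting the stages}

\paragraph{Proof of Proposition~\ref{prop:stair}}
By~\eqref{eq:markov} it suffices to treat $\eps>0$. Fix $0<\eta<1$ and take the strategy of
Lemma~\ref{lem:reduce}, of depth $d'=d+1$. Suppose that, for some constant $\alpha$,
\begin{equation}\label{eq:goal}
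\text{every complete run makes at least }\alpha km-\Lambda\text{ reads,}
\end{equation}
where $\Lambda\ge0$ and $\E\Lambda=o(km)$. Complete runs have probability at least $1-2\eps-o(1)$, so
one of them has $N+\Lambda=o(km)$. It follows that $\cost^\eps_d(L_k)\ge(\alpha-\eta-o(1))km$. As
$\eta$ is arbitrary, it remains to prove~\eqref{eq:goal} with $\alpha$ arbitrarily close to $\phi(n)$
in part~(a), and with $\alpha=\frac12$ in part~(b).

\smallskip
(a) Let $b=\lceil k^{1/(n+1)}\rceil$, so that $bd'=o(k)$. For $0\le i\le n$, cut the tables from the
left into \emph{level-$i$ blocks} of length $b^{n+1-i}$, the last one possibly shorter. There is one
block at level $0$, and each block of level less than $n$ is the union of at most $b$ blocks of the
next level. For a block $I$, let $\sigma(I)$ be the first $t$ with $f(t)\ge\min I$, or $d'$ if there
is none. This is a stopping time.

Let $I$ have level $i\ge1$ and lie in the level-$(i-1)$ block $J$. Lemma~\ref{lem:window} applies to
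$I$ with $\sigma=\sigma(J)$ and $\sigma'=\sigma(I)$. Denote its variables by $D_j^{(i)}$ and its mean
duration by $\tau_I$. Let $J'$ be the block after $J$ at the same level, with $\sigma(J')=d'$ if $J$
is last. Then $\sigma(I)\le\sigma(J')$, and the differences $\sigma(J')-\sigma(J)$ sum to $d'$ over
the level. Hence the $\tau_I$ of one level sum to at most $bd'$. Put
\[
\Delta=\sum_{i=1}^n\ \sum_{I\text{ of level }i}\Bigl(\sum_{j\in I}D_j^{(i)}\Bigr)^+.
\]
The function $x\mapsto(\sqrt x+1/m)^{1/4}$ is increasing and concave. Lemma~\ref{lem:window} and
Jensen's inequality, with weights $|I|/k$, therefore give
\[
\E\Delta\le5n\,\eta^{-2}\Bigl(\sqrt{bd'/k}+1/m\Bigr)^{1/4}km=o(km).
\]

Fix $\delta>0$ and put $\alpha_i=\phi(n-i+\delta)$ for $0\le i\le n$. These numbers increase with $i$
and satisfy $\alpha_{i-1}=1-1/(4\alpha_i)$. Completing the square shows that, for $u>0$ and all $u'$,
\begin{equation}\label{eq:square}
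u-u'\ge\alpha_{i-1}u-\alpha_i\,u'^2/u.
\end{equation}
Fix a table $j$, and let $t_i=\sigma(I)$ for the level-$i$ block $I$ containing it. Then
$0=t_0\le t_1\le\dots\le t_n$. Put $X_{j,i}=u_j(t_i)\,\ind{a_j\in U_j(t_i)}$, so that $X_{j,0}=m$. We
have
\[
u_j(t_{i-1})-u_j(t_i)\ge\alpha_{i-1}X_{j,i-1}-\alpha_iX_{j,i}-\alpha_iD_j^{(i)}.
\]
Indeed, this is~\eqref{eq:square} if $a_j\in U_j(t_{i-1})$, and otherwise the right side is zero.
Summing over $i$ and $j$, we find that every run makes at least
\[
\alpha_0km-\alpha_n\sum_jX_{j,n}-\alpha_n\Delta
\]
reads.

On a complete run, $f(\sigma(I))\ge\min I$ for every block $I$. If $X_{j,n}\ne0$ for a table $j$ of
the level-$n$ block $I$, then also $f(\sigma(I))\le j$, so the frontier takes a value in $I$. The
frontier takes at most $d'$ values below $k$, and level-$n$ blocks have at most $b$ tables. Thus
$\sum_jX_{j,n}\le mbd'=o(km)$. This proves~\eqref{eq:goal} with $\alpha=\phi(n+\delta)$ and
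$\Lambda=\alpha_n(mbd'+\Delta)$, and $\delta>0$ is arbitrary.

\smallskip
(b) By Lemma~\ref{lem:score} it suffices to show that $\E\sum_t|Y_t|=o(km)$. Condition on $\F_t$. In
$Y_t=\sum_jy_{j,t}(a_j)$, the terms with $j<f(t)$ vanish, and the term with $j=f(t)$, if there is
one, is at most $m$ in absolute value.

Consider the block of tables after $f(t)$, if it is non-empty, and a uniformly random track $c$
through it. Each $y_{j,t}$ vanishes outside $U_j(t)$ and sums to zero. By
Lemma~\ref{lem:tracks}(b), the terms $y_{j,t}(c_j)$ are martingale differences in decreasing order of
$j$. Their second moments are
\[
\frac{q_j(t)\,u_j(t)\,\bigl(u_j(t)-q_j(t)\bigr)}m\le m\,q_j(t).
\]
By Lemma~\ref{lem:tracks}(a), replacing the random track with the chain multiplies the second moment
of their sum by at most $1/\eta$. Hence
\[
\E\bigl[\,|Y_t|\bigm|\F_t\bigr]\le m+\Bigl(\frac m\eta\sum_jq_j(t)\Bigr)^{1/2}.
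\]
Since $\sum_{t,j}q_j(t)\le km$, Cauchy--Schwarz gives
$\E\sum_t|Y_t|\le d'm+m\sqrt{d'k/\eta}=o(km)$. \qed

\section{Related work}\label{sec:related}

\paragraph{Rounds and queries} The closest work is Huseynzade's~\cite{H}, from which we take the
model, the language $L_k$, the notion of a frontier and the question. Canonne and
Gur~\cite[Lemma~4.4 of the arXiv version]{CG} prove a randomised lower bound for removing one round
from pointer chasing in a single array of length $\ell$. Their bound is
$\Omega(\ell/(k^2\log\ell))$, for $k$ up to order $(\ell/\log\ell)^{1/3}$, and it also covers linear
queries. Carolan, Gilani and Vempati~\cite[Appendix~C]{CGV} give asymptotic bounds for pointer
chasing with a fixed number of queries per round. Chains of random functions~\cite{CFHL} and of
random permutations~\cite{CCHLLS} are known to resist even parallel quantum queries, when the number
of queries is small compared with the size of a table. Our results concern budgets of many whole
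tables, where the question is the leading constant. To our knowledge, neither the factor $\frac12$ nor
the staircase has appeared before.

\paragraph{Pointer chasing and sampled paths} Nisan and Wigderson~\cite{NW} save a round of
communication by sampling columns and waiting for the chain to meet one. Mao, Yang and
Zhang~\cite{MYZ} prove a nearly matching communication lower bound. Running short searches in
parallel from sampled vertices is a technique of Ullman and Yannakakis~\cite{UY}.

The nearest relative of our algorithm is a communication protocol of
Zhang~\cite[Section~2.2 and Appendix~B]{Zhang}. It chases a pointer through $k$ permutations of $[m]$
in $O(\sqrt k)$ rounds with $O(km\log\log m)$ bits. It prepares disjoint intervals of layers in
parallel, dividing their paths into classes, and then sends only the class that the chain enters. The
case $n=2$ of our procedure has the same outline. In our model a read reveals a whole pointer, the
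tables are arbitrary functions, and the recursion over $n$ scales is shown to be optimal.

\paragraph{Search in stages} Minimising the expected number of places inspected, with a bounded
number of stages, is the paging problem of Rose and Yates~\cite{RY}. The constant $\phi(n)$ is the
limiting fraction inspected when the location is uniform, and~\eqref{eq:square} is the corresponding
optimisation of one stage. There the searcher is told after each stage whether it has succeeded. Here
the number of stages is not given, and Lemma~\ref{lem:window} derives it from $k$ and $d$.

The function $G$ is a multiple of Gini's mean difference. The quantity $(m+1-G(p))/2$ is the least
expected number of guesses needed to find a sample from $p$, studied by Massey~\cite{Massey}. The
grouping of times in Step~3 of Lemma~\ref{lem:window} is the monotonicity argument familiar from the
Glivenko--Cantelli theorem.

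\section{Directions}\label{sec:directions}

\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
\item \emph{Between two steps.} Let $n\ge2$ and $d\sim x\,k^{1-1/n}$. The leading constant is
$\phi(n-1)$ in the limit $x\to0$, and $\phi(n)$ for $x>n$. What is it in between?
\item \emph{Small tables.} Theorem~\ref{thm:half} holds for every $m$, but Theorem~\ref{thm:stair}
assumes $m\to\infty$. For $m=2$ one read determines a permutation, so other hard inputs are needed.
Is there a staircase for each fixed $m$?
\item \emph{Bounded error with many rounds.} For $d=o(k)$, in the ranges of
Theorem~\ref{thm:stair}, the leading constant does not depend on $\eps$. We have not determined it
for $\eps>0$ when $d$ is proportional to $k$.
\item \emph{Formalisation.} Proposition~\ref{prop:half} uses only finite averages and the triangle
inequality, which makes it a natural next target for the Lean development of~\cite{H}.
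\end{itemize}

\end{document}
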